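\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bW}{\mathbb{W}}
\newcommand{\bT}{\mathbb{T}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\gen}{\overline{\mathrm{gen}}}
\newcommand{\exc}{\mathrm{exc}}
\newcommand{\GL}{G_{\mathrm{Lip}}}
\newcommand{\GC}{G_{\mathrm{cvx}}}

\title{Optimal Expected Generalization Error Bounds\\ via Weak Optimal Transport}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
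\maketitle

\begin{abstract}
The single-letter Wasserstein bound of Rodr\'iguez-G\'alvez, Bassi, Thobaben, and Skoglund charges for every displacement of the hypothesis caused by a training sample. This work replaces the Wasserstein distance by a smaller cost, which charges centered displacements only for the non-convexity of the loss. For non-negative losses, mass may also be reweighted at a price proportional to the empirical risk. The resulting bound covers all Lipschitz losses and never exceeds the Wasserstein bound. For every algorithm and data distribution, it equals the worst-case expected generalization error over the corresponding class of losses. For convex losses, the largest possible gain is quadratic in Euclidean space and a $q$-th power in $\ell_q$, $q\ge2$. The new bound can tend to zero while the Wasserstein bound stays constant exactly when the space is not superreflexive. Finally, for linear optimization over the hypercube, the best rate that the Wasserstein bound certifies, over all algorithms and metrics, is $n^{-2/5}$. The new bound certifies the minimax rate $n^{-1/2}$.
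\end{abstract}

\section{Introduction}

Let $S=(Z_1,\dots,Z_n)$ consist of independent samples from a distribution $P_Z$ on $\cZ$. A \emph{learning algorithm} is a Markov kernel $P_{W|S}$ that turns $S$ into a hypothesis $W\in\cW$. Given a loss $\ell$, a hypothesis $w$ has \emph{population risk} $\cL_{P_Z}(w)=\E[\ell(w,Z)]$ and \emph{empirical risk} $\cL_S(w)=\frac1n\sum_i\ell(w,Z_i)$. The object of this paper is the \emph{expected generalization error}
\[
\gen(W,S)\triangleq\E[\cL_{P_Z}(W)-\cL_S(W)].
\]

This error is small when $W$ depends weakly on the data. The dependence has been measured by the mutual information with the dataset \cite{russo,xu}, with individual samples \cite{bu}, and with the variables that select $S$ from a larger sample \cite{steinke}. Wasserstein distances were used in \cite{raginsky,zhang,lopez,wang} to take geometry into account. Rodr\'iguez-G\'alvez et al.\ \cite[Theorem~1]{rbts} proved a single-letter Wasserstein bound for losses that are $L$-Lipschitz in $w$, and showed that it implies the mutual information bounds for bounded losses. Aminian et al.\ \cite{aminian} sharpened it using the \emph{averaged channel} $\bar P_z\triangleq\frac1n\sum_iP_{W|Z_i=z}$. Together, the two results read
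\begin{equation}\label{eq:known}
|\gen(W,S)|\le L\,\E\big[\bW(P_W,\bar P_Z)\big]\le\frac Ln\sum_{i=1}^n\E\big[\bW(P_W,P_{W|Z_i})\big].
\end{equation}

Later work combined transport with chaining \cite{clerico,chu}, applied it to loss differences \cite{wangmao}, used the Wasserstein distance of order two for smooth losses \cite{lugosi,peng}, and derived PAC-Bayes versions (see, e.g., \cite{beck}). In the opposite direction, mutual information bounds were shown to miss the optimal rates of stochastic convex optimization \cite{haghifam,livni,attias}. Those lower bounds do not apply to the smaller quantities in \eqref{eq:known}.

The first inequality in \eqref{eq:known} cannot be improved if only $L$ is known about the loss (Theorem~\ref{th:exact} below). However, most losses in use are non-negative, and many are convex or smooth. The Wasserstein distance is blind to these properties. For instance, adding centered noise to a hypothesis cannot decrease a convex loss on average, yet \eqref{eq:known} pays for such noise in full.

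This paper makes four contributions.
\begin{itemize}
\item It proves a bound that contains \eqref{eq:known} as a special case and is never larger (Theorem~\ref{th:main}).
\item It shows that this bound is the exact worst case, for every algorithm and data distribution. For non-negative losses, this holds at every positive value of the expected empirical risk (Theorem~\ref{th:exact}).
\item It determines the size of the gain over \eqref{eq:known} for convex losses in $\ell_q$, $q\geq 2$, and characterizes the spaces in which the Wasserstein bound can fail completely (Theorem~\ref{th:gain}).
\item It exhibits a problem where the new bound certifies the minimax rate, while \eqref{eq:known} loses a polynomial factor for every algorithm and every metric (Theorem~\ref{th:minimax}).
\end{itemize}

The cost used here belongs to the theory of weak optimal transport, which goes back to Strassen \cite{strassen} and Marton \cite{marton}. Its duality formula is known in two special cases besides the classical one: for convex Lipschitz functions on $\R^d$, by Gozlan et al.\ \cite{gozlan}, and for non-negative Lipschitz functions, by Wu et al.\ \cite{wu} in domain adaptation. A related duality for functions with Lipschitz gradient appears in \cite{bolbotowski}. The version needed here is proved in Appendix~\ref{app:lemmas}.

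\section{Preliminaries}

\subsection{Notation}

The hypothesis space $\cW$ lies in a separable Banach space $(\cX,\|\cdot\|)$, and $\E\|W\|<\infty$. The set of distributions on $\cX$ with a finite first moment is $\cP_1$, and $Pf$ stands for $\int f\,dP$. A random vector is \emph{centered} if it is integrable and has mean zero. The Wasserstein distance is $\bW(P,Q)=\inf\E\|X-Y\|$, where the infimum is over couplings of $X\sim P$ and $Y\sim Q$. The space $(\cP_1,\bW)$ is separable, and finitely supported distributions are dense in it \cite[Chapter~6]{villani}. Versions of the conditional distributions are chosen so that $\bar P_z\in\cP_1$ for all $z$.

\subsection{Definitions, remarks, and lemmas}

\begin{definition}\label{def:class}
A \emph{modulus} is a Borel function $\omega:\cX\to[0,\infty)$ with $\omega(0)=0$ such that
\begin{equation}\label{eq:subadd}
\E[\omega(x+N)]\le\omega(x)+\E[\omega(N)]
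\end{equation}
for all $x\in\cX$ and all centered $N$. For $L>0$, the class $\cF_{L,\omega}$ consists of the $L$-Lipschitz functions $f:\cX\to\R$ such that, for all such $x$ and $N$,
\begin{equation}\label{eq:jensen}
f(x)\le\E[f(x+N)+\omega(N)].
\end{equation}
A measurable loss is \emph{$(L,\omega)$-regular} if $\ell(\cdot,z)\in\cF_{L,\omega}$ for all $z$ and $\E|\ell(0,Z)|<\infty$.
\end{definition}

The modulus bounds the failure of Jensen's inequality. There are three basic cases.
\begin{itemize}
\item If $\omega=L\|\cdot\|$, then $\cF_{L,\omega}$ is the class of \emph{all} $L$-Lipschitz functions.
\item If $\omega=0$, it is the class of convex $L$-Lipschitz functions.
\item If $\cX$ is a Hilbert space and $\omega=\frac\beta2\|\cdot\|^2$, it is the class of $L$-Lipschitz functions that are \emph{$\beta$-weakly convex}, meaning that $f+\frac\beta2\|\cdot\|^2$ is convex. This includes the non-convex ones with a $\beta$-Lipschitz gradient.
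\end{itemize}

\begin{remark}\label{rem:polish}
The linear structure entails no loss of generality. Every Polish metric space $\cW$ embeds isometrically in a separable Banach space. An $L$-Lipschitz loss then extends through the formula $\inf_{w\in\cW}\{\ell(w,z)+L\|x-w\|\}$. This preserves the Lipschitz constant, measurability, and non-negativity. It also preserves convexity when $\cW$ is convex.
\end{remark}

\begin{definition}\label{def:cost}
For $P,Q\in\cP_1$, let
\[
\bT_{L,\omega}(P,Q)\triangleq\inf\E\big[\omega(N)+L\|X+N-Y\|\big],
\]
where the infimum is over integrable triples $(X,N,Y)$ with $X\sim P$, $Y\sim Q$, and $\E[N\mid X]=0$. For $\lambda\ge1$, let
\[
\bT^\lambda_{L,\omega}(P,Q)\triangleq\inf\big\{\bT_{L,\omega}(P,Q'):Q'\in\cP_1,\ Q'\le\lambda Q\big\}.
\]
The subscripts are dropped when they are clear. Note that $\bT^1=\bT$.
\end{definition}

\begin{remark}\label{rem:cost}
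Taking $N=0$ gives $\bT^\lambda\le\bT\le L\bW$. If $\omega=L\|\cdot\|$, the triangle inequality gives $\bT=L\bW$. For any coupling $(X,Y)$, taking $N=Y-\E[Y\mid X]$ gives
\begin{equation}\label{eq:drift}
\bT(P,Q)\le L\,\E\big\|\E[Y\mid X]-X\big\|+\E\big[\omega(Y-\E[Y\mid X])\big].
\end{equation}
If $\omega=0$, conditional Jensen's inequality shows that $\bT$ is the infimum of the right-hand side over couplings. This is the barycentric cost of \cite{gozlan}.
\end{remark}

\begin{lemma}[Duality]\label{lem:dual}
Let $P,Q\in\cP_1$ and $\lambda\ge1$. Then $Pf-Qf\le\bT(P,Q)$ for all $f\in\cF_{L,\omega}$, and
\begin{equation}\label{eq:dual}
\bT^\lambda(P,Q)=\sup\{Pf-\lambda Qf:f\in\cF_{L,\omega},\ f\ge0\}.
\end{equation}
With respect to $\bW$, the cost $\bT^\lambda$ is $L$-Lipschitz in $P$ and $\lambda L$-Lipschitz in $Q$.
\end{lemma}

\begin{lemma}[Product distributions]\label{lem:product}
Let $P=\bigotimes_jP_j$ and $Q=\bigotimes_jQ_j$ be distributions on $(\R^d,\|\cdot\|_q)$, $1\le q\le\infty$. Suppose that $P_j$ and $Q_j$ are supported in a common interval of length $D_j$, and that $Q_j\ge(1-\varepsilon_j)P_j$ with $\varepsilon_j\ge0$. Then $\bT_{L,0}(P,Q)\le L\|(\varepsilon_jD_j)_j\|_q$. If $q=2$ and $\omega=\frac\beta2\|\cdot\|_2^2$, then
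\[
\bT_{L,\omega}(P,Q)\le L\|(\varepsilon_jD_j)_j\|_2+\frac\beta2\sum_j\varepsilon_jD_j^2
\quad\text{and}\quad
\bW(P,Q)\le\Big(\sum_j\varepsilon_jD_j^2\Big)^{1/2}.
\]
\end{lemma}

\section{Expected Generalization Error Bounds}\label{sec:results}

The bound and its optimality are stated in \S\ref{sec:bound}. It is then compared with \eqref{eq:known}, for a fixed algorithm in \S\ref{sec:gain} and for the best algorithm in \S\ref{sec:minimax}. Full proofs are in the appendix.

\subsection{Single-letter bounds}\label{sec:bound}

\begin{theorem}\label{th:main}
Suppose that the loss is $(L,\omega)$-regular. Then
\begin{equation}\label{eq:main}
-\E\big[\bT(\bar P_Z,P_W)\big]\le\gen(W,S)\le\E\big[\bT(P_W,\bar P_Z)\big].
\end{equation}
If the loss is also non-negative and $r=\E[\cL_S(W)]$, then
\begin{equation}\label{eq:fast}
\gen(W,S)\le\Phi(r)\triangleq\inf_{\lambda\ge1}\Big\{(\lambda-1)r+\E\big[\bT^\lambda(P_W,\bar P_Z)\big]\Big\}.
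\end{equation}
\end{theorem}

By Remark~\ref{rem:cost}, both expectations in \eqref{eq:main} and the quantity $\Phi(r)$ are at most $L\,\E[\bW(P_W,\bar P_Z)]$. With Remark~\ref{rem:polish} and $\omega=L\|\cdot\|$, the theorem recovers \eqref{eq:known} on any Polish space. Inequality \eqref{eq:fast} refines the upper bound there without any convexity assumption.

\begin{theorem}\label{th:exact}
Fix $P_Z$, the algorithm, $L$, and $\omega$. The two bounds in \eqref{eq:main} are the infimum and the supremum of $\gen(W,S)$ over all $(L,\omega)$-regular losses. For every $r>0$, $\Phi(r)$ is the supremum of $\gen(W,S)$ over the non-negative $(L,\omega)$-regular losses with $\E[\cL_S(W)]=r$.
\end{theorem}

Thus, no bound that sees the loss only through $L$, $\omega$, non-negativity, and $r>0$ can improve on Theorem~\ref{th:main}. This is so even if the bound uses the whole kernel $P_{W|S}$. In particular, the case $\omega=L\|\cdot\|$ shows that the random-subset and randomized-subsample bounds of \cite[Theorems~2--4]{rbts} are all at least $L\,\E[\bW(P_W,\bar P_Z)]$. It therefore suffices to compare with this quantity.

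As in \cite{raginsky,rbts}, conditioning on the other samples gives larger bounds that can be easier to evaluate. Let $S^{-i}$ be the dataset without $Z_i$, and let $S^{(i)}$ be the dataset with $Z_i$ replaced by an independent copy. Let $R$ be any random variable independent of $S$, and write $P_{W|S^{(i)},R}$ for the kernel $P_{W|S,R}$ evaluated at $(S^{(i)},R)$.

\begin{corollary}\label{cor:loo}
For every algorithm,
\[
\E\big[\bT(P_W,\bar P_Z)\big]\le\frac1n\sum_{i=1}^n\E\big[\bT(P_{W|S^{-i},R},P_{W|S,R})\big]\le\frac1n\sum_{i=1}^n\E\big[\bT(P_{W|S^{(i)},R},P_{W|S,R})\big].
\]
The same holds with the two arguments of $\bT$ exchanged, and with $\bT^\lambda$ or $\bW$ in place of $\bT$.
\end{corollary}

\begin{corollary}\label{cor:private}
Let $W$ take values in a box of diameter $D$ in $(\R^d,\|\cdot\|_q)$. Suppose that its coordinates are independent given $S$, and that $P_{W_j|s}\ge e^{-\varepsilon}P_{W_j|s'}$ for all $j$ whenever $s$ and $s'$ differ in one sample. Then $|\gen(W,S)|\le\varepsilon LD$ for convex $L$-Lipschitz losses. If $q=2$, then $|\gen(W,S)|\le\varepsilon(LD+\beta D^2/2)$ for $\beta$-weakly convex $L$-Lipschitz losses.
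\end{corollary}

The assumption says that each coordinate is $\varepsilon$-differentially private. The privacy of the whole vector deteriorates as $d$ grows, but the bound does not.

\subsubsection{Outline of the proofs}

For each $z$, the hypothesis has law $P_W$ when $z$ is a test point and law $\bar P_z$ when $z$ is a randomly chosen training point. One passes from the first law to the second by a centered step followed by an arbitrary step. The first is controlled by \eqref{eq:jensen} and the second by the Lipschitz property. For Theorem~\ref{th:exact}, a loss is assembled from nearly optimal functions in \eqref{eq:dual}, and $\lambda$ is the Lagrange multiplier of the constraint on the empirical risk.

\subsection{Comparison with the Wasserstein bound}\label{sec:gain}

Define
\[
\GL\triangleq\E\big[\bW(P_W,\bar P_Z)\big]\quad\text{and}\quad\GC\triangleq\E\big[\bT_{1,0}(P_W,\bar P_Z)\big].
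\]
For a convex $1$-Lipschitz loss, these are the upper bounds given by \eqref{eq:known} and by Theorem~\ref{th:main}. In the Gaussian location model of \cite[Example~1]{rbts}, $\GL$ has the correct order. This fails in the binary analogue of that model.

\begin{example}[Binary location model]\label{ex:binary}
Let $2\le q<\infty$ and $\cW=\cZ=\{\pm d^{-1/q}\}^d\subset\ell_q^d$. Let $P_Z$ be uniform and $\ell(w,z)=\|w-z\|_q$. For odd $n\geq 3$, let $W$ be the coordinatewise majority of the samples.
\end{example}

Put $b_n=2^{-(n-1)}\binom{n-1}{(n-1)/2}\sim\sqrt{2/(\pi n)}$. Appendix~\ref{app:example} shows that, for $d\ge16^q/b_n^2$,
\begin{equation}\label{eq:example}
\GC\le2b_n\quad\text{and}\quad\GL\ge\tfrac12b_n^{1/q},
\end{equation}
and that $\lim_{d\to\infty}\gen(W,S)\ge b_n/q$. Hence, in high dimension Theorem~\ref{th:main} gives the true rate $n^{-1/2}$, while \eqref{eq:known} gives at best $n^{-1/(2q)}$. A different metric does not help: if $\ell$ is $L$-Lipschitz under $\rho$, taking $z=w$ shows that $L\rho(w,w')\ge\|w-w'\|_q$.

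The case $d=1$ illustrates \eqref{eq:fast}. There $\GL=b_n$, whereas $\Phi(r)\le rb_n/(1-b_n)$ for every $L$ and $\omega$, which vanishes with the empirical risk.

The next theorem shows that the gain in \eqref{eq:example} is the largest possible in $\ell_q$. Recall that a Banach space is \emph{superreflexive} if and only if it has an equivalent uniformly convex norm. The spaces $\ell_1$ and $c_0$ are not superreflexive.

\begin{theorem}\label{th:gain}
Consider algorithms with $\|W\|\le1$.
\begin{enumerate}
\item[(a)] Suppose that there are $q\ge2$ and $\kappa>0$ such that
\begin{equation}\label{eq:uc}
\tfrac12\big(\|x+y\|^q+\|x-y\|^q\big)\ge\|x\|^q+\kappa\|y\|^q\quad\text{for all }x,y\in\cX.
\end{equation}
Then, for every algorithm and data distribution,
\[
\GC\le\GL\le\GC+2\Big(\frac{q\,\GC}{2\kappa}\Big)^{1/q}.
\]
\item[(b)] If $\cX$ is not superreflexive, then for every $n$ and $\eta>0$ there are a data distribution and an algorithm with $\GL\ge1/8$ and $\GC\le\eta$.
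\end{enumerate}
\end{theorem}

Clarkson's inequality gives \eqref{eq:uc} with $\kappa=1$ in $\ell_q$, so the exponent $1/q$ is sharp by \eqref{eq:example}. By Pisier's theorem \cite{pisier75}, every superreflexive space has an equivalent norm that satisfies \eqref{eq:uc} for some $q$ and $\kappa$. Renorming changes $\GL$, $\GC$, and the radius only by constant factors. Consequently, \emph{$\GC\to0$ forces $\GL\to0$ for bounded hypotheses if and only if $\cX$ is superreflexive}. This is a counterpart of Cepedello Boiso's theorem on approximating Lipschitz functions by differences of convex functions \cite{cepedello}.

\subsubsection{Outline of the proof}

Under \eqref{eq:uc}, centered noise increases the $q$-th moment. Since $\E[\bar P_Z]=P_W$, this increase must be offset on average by the drift $\E[Y\mid X]-X$ in \eqref{eq:drift}. This gives (a). For (b), the dataset is encoded in the depth of a node of a tree whose nodes are well separated and are the midpoints of their children. Such trees are also the obstruction in \cite{cepedello}.

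\subsection{Minimax rates}\label{sec:minimax}

One might hope to repair the Wasserstein bound by changing the algorithm. A bound is useful only for algorithms that learn, so consider its sum with the excess risk
\[
\exc\triangleq\E[\cL_{P_Z}(W)]-\min_{w\in\cW}\cL_{P_Z}(w).
\]

\begin{theorem}\label{th:minimax}
Let $\cW=\{\pm d^{-1/2}\}^d\subset\ell_2^d$, let $\cZ$ be the Euclidean unit ball, and let $\ell(w,z)=-\langle w,z\rangle$. If $d\ge4n^2$, then
\begin{gather}
\tfrac1{80}\,n^{-2/5}\le\inf_{P_{W|S}}\sup_{P_Z}\,(\exc+\GL)\le9\,n^{-2/5},\label{eq:rateW}\\
\tfrac1{120}\,n^{-1/2}\le\inf_{P_{W|S}}\sup_{P_Z}\,\exc\le\inf_{P_{W|S}}\sup_{P_Z}\,(\exc+\GC)\le10\,n^{-1/2}.\label{eq:rateT}
\end{gather}
Moreover, every algorithm with $\sup_{P_Z}\exc\le\alpha\le1/80$ satisfies
\begin{equation}\label{eq:tradeoff}
\sup_{P_Z}\GL\ge\frac{(40\alpha)^{-3/2}}{\sqrt5\,n}-\frac1{\sqrt n}.
\end{equation}
\end{theorem}

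By \eqref{eq:tradeoff}, every rate-optimal algorithm has a worst-case Wasserstein bound of order at least $n^{-1/4}$. Any metric $\rho$ under which this loss is $L$-Lipschitz satisfies $L\rho(w,w')\ge\|w-w'\|_2$. The lower bounds therefore apply to \cite[Theorems~1--4]{rbts} with any admissible metric, and to the total variation and relative entropy bounds in \cite[Corollaries~1--4]{rbts}.

The upper bound in \eqref{eq:rateT} is attained by a Gibbs algorithm. For the linear loss alone, this rate also follows from uniform convergence. Theorem~\ref{th:main} gives more: the same algorithm satisfies
\begin{equation}\label{eq:gibbs}
|\gen(W,S)|\le8(L+\beta)/\sqrt n
\end{equation}
in every dimension, for every $P_Z$, and for every $\beta$-weakly convex $L$-Lipschitz loss.

\subsubsection{Outline of the proof}

The first step is the fingerprinting method \cite{bun} in its score form \cite{cai}. Fingerprinting was applied to information-theoretic generalization bounds in \cite{livni,attias}. It shows that the correlations $a_i$ between an $\alpha$-accurate hypothesis and the centered samples sum to at least a constant times $1/\alpha$. The samples are nearly orthogonal, so $\sum_ia_i^2$ is bounded, and H\"older's inequality makes $\sum_i|a_i|^{1/2}$ at least of order $\alpha^{-3/2}$. Finally, the \emph{square root} of the absolute correlation is $1$-Lipschitz on the hypercube, so it is a valid test function for $\bW$.

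\section{Discussion}

The Wasserstein bound is the exact worst case over Lipschitz losses. This paper identified the exact worst case when the loss is also known to be convex, weakly convex, or non-negative with a given empirical risk. It is again a single-letter transport cost between the same two distributions. In high dimension the two costs can have different rates, and the difference can persist after optimizing over algorithms.

\subsection{Limitations and future work}

\paragraph{The meaning of optimality}
Theorem~\ref{th:exact} concerns a class of losses, and the extremal loss need not be the one used for training. Bounds that use further properties of a particular loss can be smaller. Examples are its subgaussian constant \cite{bu}, two-sided smoothness \cite{peng}, and the law of its values \cite{wangmao}. All results here are in expectation.

\paragraph{Convex hypothesis spaces}
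Theorem~\ref{th:minimax} uses a discrete hypothesis space. On the Euclidean ball, regularized empirical risk minimization is stable enough for \eqref{eq:known} to give the rate $n^{-1/2}$ \cite{shalev}. Whether a separation for all algorithms occurs on convex sets in other norms is not settled here.

\paragraph{The exponent in other spaces}
The exponent in Theorem~\ref{th:gain}(a) was shown to be sharp in $\ell_q$. The best exponent in a general superreflexive space remains to be determined.

\appendix

\section{Proofs of the lemmas}\label{app:lemmas}

\subsection{Proof of Lemma~\ref{lem:dual}}

\paragraph{The easy inequality.}
Let $(X,N,Y)$ be as in Definition~\ref{def:cost} and let $f\in\cF_{L,\omega}$. Applying \eqref{eq:jensen} conditionally on $X$ gives
\[
\E f(X)\le\E[f(X+N)+\omega(N)]\le\E f(Y)+\E\big[\omega(N)+L\|X+N-Y\|\big].
\]
Thus $Pf-Qf\le\bT(P,Q)$. If $f\ge0$ and $Q'\le\lambda Q$, then $Pf-\lambda Qf\le Pf-Q'f\le\bT(P,Q')$. Hence the supremum in \eqref{eq:dual} is at most $\bT^\lambda(P,Q)$.

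\paragraph{Continuity.}
Take a triple as in Definition~\ref{def:cost} with $X\sim P$ and $Y\sim Q'\le\lambda Q$. Let $K$ and $K'$ be the kernels of optimal Wasserstein couplings from $P$ to $\tilde P$ and from $Q$ to $\tilde Q$. Given the triple, draw $\tilde X\sim K(X,\cdot)$ and $\tilde Y\sim K'(Y,\cdot)$ independently. Then $\E[N\mid X,\tilde X]=0$, the law of $\tilde Y$ is at most $\lambda\tilde Q$, and $\E\|Y-\tilde Y\|\le\lambda\bW(Q,\tilde Q)$. The triple $(\tilde X,N,\tilde Y)$ therefore shows that
\[
\bT^\lambda(\tilde P,\tilde Q)\le\bT^\lambda(P,Q)+L\bW(P,\tilde P)+\lambda L\bW(Q,\tilde Q).
\]
The supremum in \eqref{eq:dual} obeys the same estimate, because each $f$ is $L$-Lipschitz. It thus suffices to prove \eqref{eq:dual} for finitely supported $P$ and $Q$.

\paragraph{Multipliers.}
Write $Q=\sum_{j=1}^kb_j\delta_{y_j}$ with distinct $y_j$ and positive $b_j$. For a probability vector $c$, let $F(c)=\bT(P,\sum_jc_j\delta_{y_j})$. This function is continuous. It is also convex, since mixing triples preserves the condition $\E[N\mid X]=0$. There is a vector $g\in[0,\infty)^k$ such that
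\begin{equation}\label{eq:mult}
\bT^\lambda(P,Q)\le F(c)+\langle g,c-\lambda b\rangle\quad\text{for all probability vectors }c.
\end{equation}
For $\lambda>1$, this is Lagrange duality for $\min\{F(c):c\le\lambda b\}$, where $c=b$ is strictly feasible. For $\lambda=1$, take $-g$ to be a subgradient of $F$ at the relative interior point $b$. Then add a common constant to the entries of $g$ to make them non-negative, which leaves $\langle g,c-b\rangle$ unchanged.

\paragraph{The test function.}
Define
\[
h(x)=\min_j\{g_j+L\|x-y_j\|\},\qquad f(x)=\inf_{N\text{ centered}}\E[h(x+N)+\omega(N)].
\]
Then $0\le f\le h$, the function $f$ is $L$-Lipschitz, and $f(y_j)\le g_j$.

To verify \eqref{eq:jensen}, fix $x$, a centered $N_1$, and $\eta>0$. Let $(u_l)$ be dense in $\cX$. For each $l$, choose a centered $N^{(l)}$, independent of $N_1$, that attains $f(u_l)$ up to $\eta$. Put $N_2=N^{(l)}$, where $l$ is the first index with $\|x+N_1-u_l\|\le\eta$. Since $h$ and $f$ are $L$-Lipschitz,
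\[
\E[h(x+N_1+N_2)+\omega(N_2)]\le\E f(x+N_1)+(1+2L)\eta.
\]
As $h(u)\ge L\|u\|-L\max_j\|y_j\|$, this shows that $N_2$ is integrable. Also $\E[N_2\mid N_1]=0$, so $N_1+N_2$ is centered. Applying \eqref{eq:subadd} conditionally on $N_1$ yields
\[
f(x)\le\E[h(x+N_1+N_2)+\omega(N_1+N_2)]\le\E[f(x+N_1)+\omega(N_1)]+(1+2L)\eta.
\]
Letting $\eta\to0$ proves that $f\in\cF_{L,\omega}$.

\paragraph{Conclusion.}
Draw $X\sim P$. Given $X=x$, draw a centered $N$ that attains $f(x)$ up to $\eta$. Let $Y$ be the first $y_j$ that attains the minimum in $h(X+N)$, and let $c$ be its vector of probabilities. Then
\[
F(c)+\langle g,c\rangle\le\E[\omega(N)+h(X+N)]\le Pf+\eta.
\]
Together with \eqref{eq:mult} and $\langle g,b\rangle\ge Qf$, this gives $\bT^\lambda(P,Q)\le Pf-\lambda Qf+\eta$. Let $\eta\to0$. \qed

\subsection{Proof of Lemma~\ref{lem:product}}

One may assume that $\varepsilon_j\le1$. Write $Q_j=(1-\varepsilon_j)P_j+\varepsilon_jH_j$, with $H_j$ a distribution on the same interval. Draw $X\sim P$. Independently for each $j$, set $Y_j=X_j$ with probability $1-\varepsilon_j$, and otherwise draw $Y_j$ from $H_j$. Then $Y\sim Q$ and
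\[
\big|\E[Y_j\mid X]-X_j\big|\le\varepsilon_jD_j,\qquad
\E\big(Y_j-\E[Y_j\mid X]\big)^2\le\E(Y_j-X_j)^2\le\varepsilon_jD_j^2.
\]
The bounds on $\bT$ follow from \eqref{eq:drift}, and the bound on $\bW$ from Jensen's inequality. \qed

\section{Proofs of the results from Section~\ref{sec:results}}

\subsection{Proof of Theorem~\ref{th:main}}

By the definition of $\bar P_z$,
\begin{equation}\label{eq:rep}
\E[\cL_{P_Z}(W)]-\lambda\E[\cL_S(W)]=\E\big[P_W\ell(\cdot,Z)-\lambda\bar P_Z\ell(\cdot,Z)\big].
\end{equation}
All terms are integrable because $|\ell(w,z)|\le|\ell(0,z)|+L\|w\|$. The transport costs are measurable in $z$ by their continuity. For $\lambda=1$, apply Lemma~\ref{lem:dual} inside the expectation, with the two distributions in either order, to obtain \eqref{eq:main}. If $\ell\ge0$, the lemma bounds the right-hand side of \eqref{eq:rep} by $\E[\bT^\lambda(P_W,\bar P_Z)]$. The left-hand side equals $\gen(W,S)-(\lambda-1)r$, which proves \eqref{eq:fast}. \qed

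\subsection{Proof of Theorem~\ref{th:exact}}

Let $\mathcal C$ be the set of non-negative $(L,\omega)$-regular losses. The first step is to show that, for every $\lambda\ge1$,
\begin{equation}\label{eq:lagr}
\sup_{\ell\in\mathcal C}\big\{\E[\cL_{P_Z}(W)]-\lambda\E[\cL_S(W)]\big\}=\E\big[\bT^\lambda(P_W,\bar P_Z)\big].
\end{equation}
The inequality $\le$ was just proved. For the converse, partition $\cP_1$ into countably many non-empty Borel sets $C_k$ of $\bW$-diameter at most $\eta$, and pick $Q_k\in C_k$. Lemma~\ref{lem:dual} provides non-negative $f_k\in\cF_{L,\omega}$ with $P_Wf_k-\lambda Q_kf_k\ge\bT^\lambda(P_W,Q_k)-\eta$. Whenever $\bar P_z\in C_k$, it follows that
\[
P_Wf_k-\lambda\bar P_zf_k\ge\bT^\lambda(P_W,\bar P_z)-(1+2\lambda L)\eta.
\]
Set $\ell(\cdot,z)=f_k$ if $\bar P_z\in C_k$ with $k\le K$, and $\ell(\cdot,z)=0$ otherwise. This loss belongs to $\mathcal C$. Insert it in \eqref{eq:rep}, let $K\to\infty$ by monotone convergence, and then let $\eta\to0$. This proves \eqref{eq:lagr}.

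The case $\lambda=1$ shows that the upper bound in \eqref{eq:main} is the supremum. The same construction with the two arguments of $\bT$ exchanged shows that the lower bound is the infimum.

For $t\ge0$, let $V(t)$ be the supremum of $\E[\cL_{P_Z}(W)]$ over $\ell\in\mathcal C$ with $\E[\cL_S(W)]=t$. The constant loss $t$ is feasible, and $V(t)$ is finite by Theorem~\ref{th:main}. Since $\mathcal C$ is convex, $V$ is concave, so it has a supergradient $\lambda$ at $r>0$. Adding a constant $u>0$ to the loss shows that $V(r+u)\ge V(r)+u$, and hence $\lambda\ge1$. For this $\lambda$, \eqref{eq:lagr} gives
\[
\E\big[\bT^\lambda(P_W,\bar P_Z)\big]=\sup_{t\ge0}\{V(t)-\lambda t\}=V(r)-\lambda r.
\]
Therefore $\Phi(r)\le V(r)-r$. The reverse inequality is \eqref{eq:fast}. \qed

\subsection{Proofs of Corollaries~\ref{cor:loo} and~\ref{cor:private}}

By \eqref{eq:dual}, $\bT^\lambda$ is a supremum of linear functionals of the pair $(P,Q)$. It therefore satisfies Jensen's inequality under arbitrary mixtures of pairs, and so does $\bW$. Corollary~\ref{cor:loo} follows from three such mixtures:
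\begin{itemize}
\item $(P_W,\bar P_z)$ is the average over $i$ of $(P_W,P_{W|Z_i=z})$;
\item $(P_W,P_{W|Z_i})$ is the conditional mean of $(P_{W|S^{-i},R},P_{W|S,R})$ given $Z_i$;
\item the latter pair is the conditional mean of $(P_{W|S^{(i)},R},P_{W|S,R})$ given $(S,R)$.
\end{itemize}

For Corollary~\ref{cor:private}, take $R$ constant. Since $e^{-\varepsilon}\ge1-\varepsilon$, Lemma~\ref{lem:product} applies with $\varepsilon_j=\varepsilon$ to $P_{W|S^{(i)}}$ and $P_{W|S}$, in either order. Combine it with Corollary~\ref{cor:loo} and \eqref{eq:main}. \qed

\subsection{Proof of Theorem~\ref{th:gain}}

\paragraph{Part (a).}
The first inequality is Remark~\ref{rem:cost}. Put $\psi=\|\cdot\|^q$ and $\kappa'=2^{1-q}\kappa$. Let $N$ be bounded and centered. Applying \eqref{eq:uc} to $x+N/2$ and $N/2$ gives
\[
\psi(x+N)+\psi(x)\ge2\psi(x+N/2)+\kappa'\|N\|^q.
\]
Since $\E\psi(x+N/2)\ge\psi(x)$, it follows that
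\begin{equation}\label{eq:moment}
\kappa'\,\E\|N\|^q\le\E\psi(x+N)-\psi(x).
\end{equation}

Let $(X,Y)$ couple two distributions $P$ and $Q$ on the unit ball. Put $M=\E[Y\mid X]$ and $t=\E\|M-X\|$, so that $\bW(P,Q)\le t+\E\|Y-M\|$. Apply \eqref{eq:moment} conditionally on $X$, and use that $\psi$ is $q$-Lipschitz on the unit ball:
\[
\kappa'\big(\E\|Y-M\|\big)^q\le Q\psi-\E\psi(M)\le Q\psi-P\psi+qt.
\]
By Remark~\ref{rem:cost}, $t$ can be made arbitrarily close to $\bT_{1,0}(P,Q)$. Hence
\[
\kappa'\big(\bW(P,Q)-\bT_{1,0}(P,Q)\big)^q\le Q\psi-P\psi+q\,\bT_{1,0}(P,Q).
\]
Take $P=P_W$ and $Q=\bar P_Z$, and average over $Z$. The terms in $\psi$ cancel because $\E[\bar P_Z]=P_W$. Jensen's inequality gives $\kappa'(\GL-\GC)^q\le q\,\GC$, which is the claim.

\paragraph{Part (b).}
The proof uses James's characterization of superreflexivity \cite{james}; see also \cite[Chapter~11]{pisier16}. If $\cX$ is not superreflexive, then for every $m$ there are vectors $x_1,\dots,x_m$ and linear functionals $\varphi_1,\dots,\varphi_m$, all of norm at most one, with $\varphi_l(x_j)=1/2$ for $l\le j$ and $\varphi_l(x_j)=0$ for $l>j$.

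Fix an integer $k\ge2/\eta$, and put $M=(2n)^n$ and $m=2^{kM}$. For $0\le t\le kM$, split $\{1,\dots,m\}$ into $2^t$ intervals of equal length, called the blocks of level $t$. For a block $I$, let $x_I=|I|^{-1}\sum_{j\in I}x_j$. Let $\pi_t$ be the law of $x_I$ for a uniformly chosen block of level $t$.

Distinct blocks satisfy $\|x_I-x_{I'}\|\ge1/4$. Indeed, if they are disjoint, let $l$ be the first index of the one on the right. Then $\varphi_l$ takes the values $0$ and $1/2$ at the two points. If $I'\subsetneq I$, let $l$ be the first index of the right half of $I$. Then $\varphi_l(x_I)=1/4$ and $\varphi_l(x_{I'})\in\{0,1/2\}$.

Let $P_Z$ be uniform on $\cZ=\{1,\dots,2n\}$. Choose a bijection $\iota:\cZ^n\to\{0,\dots,M-1\}$ and define
\[
P_{W|S=s}=\frac1k\sum_{u=0}^{k-1}\pi_{uM+\iota(s)}.
\]
The output determines its block, hence its level modulo $M$, and hence $S$. The set of outputs whose dataset contains $z$ has probability one under $\bar P_z$ and at most $1/2$ under $P_W$. Every coupling of these distributions thus moves mass at least $1/2$ by a distance of at least $1/4$. So $\GL\ge1/8$.

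Now let $f$ be convex and $1$-Lipschitz. For a block $I$ of level less than $kM$, the point $x_I$ is the midpoint of the points associated with its two halves. Hence $\pi_tf$ is non-decreasing in $t$, and for every $s$,
\[
\frac1k\sum_{u=0}^{k-1}\pi_{uM}f\le P_{W|S=s}f\le\frac1k\sum_{u=1}^{k}\pi_{uM}f.
\]
This interval has length $(\pi_{kM}f-\pi_0f)/k\le2/k$. It contains both $P_Wf$ and $\bar P_zf$, since these are averages over $s$. Lemma~\ref{lem:dual} gives $\GC\le2/k\le\eta$. \qed

\subsection{Proof of Theorem~\ref{th:minimax}}

\subsubsection{Upper bounds}

For $m\le n$, let $\hat z$ be the mean of the first $m$ samples. Output $w\in\cW$ with probability proportional to $\exp(d\sqrt m\langle w,\hat z\rangle)$. The entropy of this distribution is at most $d\log2$, and the logarithm of its normalizing constant is at least $d\sqrt m\max_w\langle w,\hat z\rangle$. Therefore
\[
\max_{w\in\cW}\langle w,\hat z\rangle-\E[\langle W,\hat z\rangle\mid S]\le\frac{\log2}{\sqrt m}.
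\]
If $w^\star$ minimizes the population risk, then
\[
\exc=\E\langle w^\star-W,\hat z\rangle+\E\langle W,\hat z-\E Z\rangle\le\frac{\log2}{\sqrt m}+\E\|\hat z-\E Z\|_2\le\frac2{\sqrt m}.
\]

Given $S$, the coordinates of $W$ are independent, and $W_j=\pm d^{-1/2}$ with probabilities proportional to $\exp(\pm\sqrt{md}\,\hat z_j)$. Replacing one of the first $m$ samples changes $\hat z$ by a vector $\Delta$ with $\|\Delta\|_2\le2/m$. The logarithms of the two probabilities in coordinate $j$ then change by at most $\varepsilon_j=2\sqrt{md}\,|\Delta_j|$. Lemma~\ref{lem:product} applies with $D_j=2/\sqrt d$, and
\[
\|(\varepsilon_jD_j)_j\|_2\le\frac8{\sqrt m},\qquad\sum_j\varepsilon_jD_j^2\le\|(\varepsilon_jD_j)_j\|_2\,\|(D_j)_j\|_2\le\frac{16}{\sqrt m}.
\]

For $m=n$, Corollary~\ref{cor:loo} gives $\GC\le8/\sqrt n$. This proves the upper bound in \eqref{eq:rateT}. The same estimates with $\omega=\frac\beta2\|\cdot\|_2^2$ and Theorem~\ref{th:main} give \eqref{eq:gibbs}.

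For general $m$, only $m$ terms in Corollary~\ref{cor:loo} are non-zero, so $\GL\le4m^{3/4}/n$. With $m=\lceil n^{4/5}\rceil\le2n^{4/5}$, one obtains $\exc+\GL\le(2+4\cdot2^{3/4})n^{-2/5}\le9n^{-2/5}$.

\subsubsection{Lower bounds}

Fix an algorithm and $\tau\in(0,1/2]$. For $\theta\in[-\tau,\tau]^d$, let $Z_i=V_i/\sqrt d$, where the $V_{ij}\in\{\pm1\}$ are independent with means $\theta_j$. Draw the $\theta_j$ independently from the density
\[
p(t)=\frac{15}{16\tau}\Big(1-\frac{t^2}{\tau^2}\Big)^2,\qquad|t|\le\tau.
\]
Below, $\E_\theta$ is the expectation for fixed $\theta$, and $\E$ also averages over $\theta$. Define the normalized scores and their correlations with the output by
\[
\xi_{ij}=\frac1{\sqrt d}\,\frac{V_{ij}}{1+\theta_jV_{ij}},\qquad a_i=\langle W,\xi_i\rangle.
\]
Given $\theta$, the $\xi_{ij}$ are independent and centered. They satisfy $|\xi_{ij}|\le2/\sqrt d$ and $\E_\theta\xi_{ij}^2=1/(d(1-\theta_j^2))\le4/(3d)$.

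\paragraph{Step 1: accuracy forces correlation.}
The claim is that
\begin{equation}\label{eq:finger}
\E[\exc(\theta)]\le\frac\tau{40}\quad\Longrightarrow\quad\sum_i\E a_i\ge\frac1\tau.
\end{equation}
Let $\mu_j(\theta)=\sqrt d\,\E_\theta W_j$, which is a polynomial in $\theta$. Let $e_j(\theta)$ be the probability that $W_j$ and $\theta_j$ have different signs. For almost every $\theta$,
\[
\mu_j=\operatorname{sign}(\theta_j)(1-2e_j),\qquad\exc(\theta)=\frac2d\sum_j|\theta_j|e_j.
\]
Differentiating the likelihood $\prod_{i,j}(1+\theta_jV_{ij})/2$ gives $\sum_i\E_\theta a_i=\frac1d\sum_j\partial_j\mu_j$.

The function $\zeta=-p'/p$ has the sign of its argument. Direct integration gives
\[
\E|\zeta(\theta_j)|=2p(0)=\frac{15}{8\tau},\qquad\E\frac{\zeta(\theta_j)^2}{|\theta_j|}=\frac{15}{\tau^3}.
\]
Integrate by parts, using $p(\pm\tau)=0$. Then apply the Cauchy--Schwarz inequality together with $e_j^2\le e_j$:
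\begin{align*}
\sum_i\E a_i=\frac1d\sum_j\E[\mu_j\zeta(\theta_j)]
&=\frac{15}{8\tau}-\frac2d\sum_j\E\big[e_j|\zeta(\theta_j)|\big]\\
&\ge\frac{15}{8\tau}-2\Big(\frac{\E[\exc(\theta)]}2\cdot\frac{15}{\tau^3}\Big)^{1/2}.
\end{align*}
If $\E[\exc(\theta)]\le\tau/40$, the last expression is at least $(15/8-\sqrt3/2)/\tau\ge1/\tau$. This proves \eqref{eq:finger}.

\paragraph{Step 2: the correlations are spread out.}
Since $\|W\|_2=1$, the sum $\sum_ia_i^2$ is at most the operator norm of the Gram matrix of $\xi_1,\dots,\xi_n$. Its diagonal entries are at most $4$, and $\E\langle\xi_i,\xi_k\rangle^2\le16/(9d)$ for $i\ne k$. Bounding the off-diagonal part by its Frobenius norm and using $d\ge4n^2$,
\begin{equation}\label{eq:bessel}
\sum_i\E a_i^2\le4+\frac{4n}{3\sqrt d}\le5.
\end{equation}
H\"older's inequality gives $\sum_i\E|a_i|\le\big(\sum_i\E|a_i|^{1/2}\big)^{2/3}\big(\sum_i\E a_i^2\big)^{1/3}$. Under the premise of \eqref{eq:finger}, it follows that
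\begin{equation}\label{eq:half}
\sum_i\E|a_i|^{1/2}\ge\tau^{-3/2}/\sqrt5.
\end{equation}

\paragraph{Step 3: a Lipschitz test function.}
For fixed $\theta$, let $\xi(z)$ be the score vector of a sample $z$, and put $f_z(w)=|\langle w,\xi(z)\rangle|^{1/2}$. If $w,w'\in\cW$ differ in $k$ coordinates, then
\[
|f_z(w)-f_z(w')|^2\le|\langle w-w',\xi(z)\rangle|\le\frac{4k}d=\|w-w'\|_2^2.
\]
So $f_z$ is $1$-Lipschitz on $\cW$, and $\bW(P_W,\bar P_z)\ge\bar P_zf_z-P_Wf_z$. For every fixed $w\in\cW$,
\[
\E_\theta f_Z(w)\le\big(\E_\theta\langle w,\xi(Z)\rangle^2\big)^{1/4}\le\Big(\frac4{3d}\Big)^{1/4}\le\frac1{\sqrt n}.
\]
Also, $\E_\theta[\bar P_Zf_Z]=\frac1n\sum_i\E_\theta|a_i|^{1/2}$. Averaging over $\theta$ and using \eqref{eq:half} gives
\begin{equation}\label{eq:dichotomy}
\E[\exc(\theta)]\le\frac\tau{40}\quad\Longrightarrow\quad\E[\GL(\theta)]\ge\frac{\tau^{-3/2}}{\sqrt5\,n}-\frac1{\sqrt n}.
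\end{equation}

\paragraph{Step 4: the choice of $\tau$.}
Taking $\tau=40\alpha$ in \eqref{eq:dichotomy} proves \eqref{eq:tradeoff}.

Next take $\tau=n^{-2/5}/2$. Either $\E[\exc(\theta)]>n^{-2/5}/80$, or $\E[\GL(\theta)]\ge(\sqrt{8/5}-1)n^{-2/5}\ge n^{-2/5}/4$. Both quantities are non-negative, so the lower bound in \eqref{eq:rateW} follows.

Finally, take $\tau=1/(3\sqrt n)$. By \eqref{eq:bessel}, $\sum_i\E a_i\le\sqrt{5n}<1/\tau$. Hence \eqref{eq:finger} forces $\E[\exc(\theta)]>1/(120\sqrt n)$, which is the lower bound in \eqref{eq:rateT}. \qed

\section{Derivations for the binary location model}\label{app:example}

In each coordinate, the other $n-1$ samples tie with probability $b_n$. If they do not tie, they determine the majority, which is then a uniform sign. Hence $P_W$ is uniform, and $\bar P_z$ is the product of the distributions $(1-b_n)P_{W_j}+b_n\delta_{z_j}$. Lemma~\ref{lem:product} with $\varepsilon_j=b_n$ and $D_j=2d^{-1/q}$ gives $\GC\le2b_n$.

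Let $c_z(w)=\frac1d\sum_j\operatorname{sign}(w_jz_j)$ and $f_z=|c_z|^{1/q}$. If $w$ and $w'$ differ in a fraction $h$ of the coordinates, then
\[
|f_z(w)-f_z(w')|\le(2h)^{1/q}\le2h^{1/q}=\|w-w'\|_q.
\]
The mean of $c_z$ is $0$ under $P_W$ and $b_n$ under $\bar P_z$, and its variance is at most $1/d$ under both. Since $\big||u|^{1/q}-|v|^{1/q}\big|\le|u-v|^{1/q}$, Jensen's inequality gives
\[
\bW(P_W,\bar P_z)\ge\bar P_zf_z-P_Wf_z\ge b_n^{1/q}-2d^{-1/(2q)}.
\]
For $d\ge16^q/b_n^2$, this is at least $b_n^{1/q}/2$, which completes \eqref{eq:example}.

On the hypercube the loss equals $2\big((1-c_z(w))/2\big)^{1/q}$. By the law of large numbers and bounded convergence,
\[
\lim_{d\to\infty}\gen(W,S)=2^{1-1/q}\big(1-(1-b_n)^{1/q}\big)\ge b_n/q.
\]

If $d=1$, the two hypotheses are at distance $2$, and the total variation between $P_W$ and $\bar P_z$ is $b_n/2$. So $\GL=b_n$. Moreover, $P_W\le\lambda\bar P_z$ for $\lambda=1/(1-b_n)$. Thus $\bT^\lambda(P_W,\bar P_z)=0$ and $\Phi(r)\le rb_n/(1-b_n)$.

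\end{document}
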